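# Hidden monotonicity in $P_*(\kappa)$ symmetric cone horizontal linear complementarity problems with enough linking equations

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how much non-monotonicity the $P_*(\kappa)$ property permits in a horizontal linear complementarity problem $Qx+Rs=q$ over a Cartesian product of $m$ symmetric cones when $R$ is singular. Such a problem imposes $\dim\ker R$ equations on $x$ alone. We prove that $m-1$ equations in general position force it to be monotone after each block of $s$ is multiplied by a positive number. For $m\ge3$ this threshold is exact. More generally, we characterize all systems of equations that force monotonicity in this sense. If the equations satisfy a partition connectivity condition, then the $P_*(\kappa)$ property of rational data is decidable in polynomial time and the handicap has a closed form. Under the same condition, and from a strictly feasible point close to the central path, $O\big(\sqrt r\log((1+\kappa)r\mu^0/\epsilon)\big)$ interior-point iterations suffice. Here $r$ is the rank and $\mu^0$ is the initial barrier parameter.

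**Keywords** Horizontal linear complementarity problem · Cartesian product of symmetric cones · Handicap · Block scaling · Interior-point algorithm

JEL code: C61

## 1 Introduction

Kojima et al. [10] introduced $P_*(\kappa)$-matrices as a class of linear complementarity problems (LCPs), wider than the monotone one, on which interior-point algorithms (IPAs) can be analysed. The least admissible $\kappa$ is called the handicap. Luo and Xiu [13] studied the corresponding Cartesian property over products of symmetric cones. Asadi et al. [2] passed to the symmetric cone horizontal linear complementarity problem (SCHLCP), whose constraint $Qx+Rs=q$ need not be solvable for $s$. Darvay and Rigó [4] gave a predictor-corrector IPA for this problem with iteration bound $O\big((1+\kappa)\sqrt r\log(r\mu^0/\epsilon)\big)$.

The setting of [4] enlarges the monotone LCP over symmetric cones in two ways. It allows $\kappa>0$, and it allows $R$ to be singular, as it is in conic optimization. It is natural to ask whether a problem can make essential use of both. Over the nonnegative orthant the horizontal form adds nothing, since Anitescu et al. [1] showed that it can be transformed into the standard one. That transformation exchanges single coordinates of $x$ and $s$, which is impossible inside a second-order or semidefinite cone.

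The handicap has been studied mainly over the orthant. De Klerk and E.-Nagy [5] showed that it can be exponential in the bit size. They also gave a semidefinite test for the existence of a diagonal scaling that makes a given matrix monotone. E.-Nagy and Végh [6] solved LCPs in time polynomial in the input size and in the best handicap attainable by scaling, and showed that the latter is unbounded already for $3\times3$ matrices. Ma et al. [14] reduced the dependence on $\kappa$ to a square root, with $O(n^{9/8}\sqrt{1+\kappa})$ iterations for halving the gap. They also proved that recognizing matrices of finite handicap is coNP-complete.

In this paper we show that, over cones of higher dimension, the two extensions in [4] work against each other. Let $L=\{x:Qx\in\operatorname{im}R\}$ be the *domain* of the pair $(Q,R)$. The domain groups the $m$ factors into *clusters*, which can be found by counting the equations that link different factors. We prove the following.

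- After a scaling, the factors in each cluster can be merged into one without increasing $\kappa$ (Theorem 1).
- For $\kappa>0$, all $P_*(\kappa)$ pairs with domain $L$ can be scaled to monotone pairs if and only if $L$ has at most two clusters (Theorem 2). For $m\ge3$ and $L\neq\{0\}$ in general position, this means exactly that $\dim\ker R\ge m-1$ (Corollary 1).
- If $L$ is in general position and at least one factor is not a half-line, then the scaled problem is the Karush-Kuhn-Tucker (KKT) system of an affine variational inequality, whatever the number of equations (Theorem 3). This fails over the orthant.
- If there is only one cluster, then the handicap is computed by linear algebra. From the starting points allowed in [4], the iteration bound then becomes logarithmic in $\kappa$ (Theorems 4 and 5).

The papers [5,6] search for a good scaling of a given matrix. To our knowledge, it has not been observed that the equality constraints alone can guarantee a monotone scaling. Over the orthant the effect is barely visible, because a domain with one cluster is then a line.

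The closest earlier results come from other areas. Hartley and Schaffalitzky [8] showed that generic projective cameras are determined by their Grassmann tensors, apart from one exceptional case. Our Lemma 4 uses the same tensors. Ruiz [18] proved a related rigidity theorem for uniform phased matroids. The description of the clusters rests on a formula of Lovász [12,16]; see also Li [11].

Section 2 fixes the notation and Section 3 introduces the clusters. The structural results are proved in Section 4, and Section 5 derives their algorithmic consequences. Section 6 closes with some remarks. The results quoted from the literature are stated in the Appendix.

## 2 The Cartesian $P_*(\kappa)$ problem and its domain

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_m$ be a product of Euclidean Jordan algebras, of dimension $n$ and rank $r$, with cone of squares $\mathcal K$. For linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, we consider
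$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x,s\in\mathcal K.\tag{SCHLCP}$$
Let
$$W=\{(x,s):Qx+Rs=0\},\qquad L=\{x:(x,s)\in W\text{ for some }s\},\qquad N=\ker R.$$
Every $n$-dimensional subspace of $\mathcal V\times\mathcal V$ is the space $W$ of some pair, and we attribute the properties of a pair to $W$ as well.

For $\lambda\in\mathbb R^m$ we write $\lambda x=(\lambda_1x^{(1)},\dots,\lambda_mx^{(m)})$. Products and inverses of such weight vectors are taken componentwise. Throughout, $\gamma=1+4\kappa$. The $P_*(\kappa)$ property gives weight $\gamma$ to the positive terms $\langle x^{(i)},s^{(i)}\rangle$ and weight $1$ to the others. It can therefore be written as
$$\max_{\lambda\in[1,\gamma]^m}\langle\lambda x,s\rangle\ge0\qquad\text{for all }(x,s)\in W.\tag{1}$$
Under (1), $W$ contains no nonzero vector $(x,-x)$. Since always $\dim W\ge n$, we get
$$\dim W=n,\qquad \dim L+\dim N=n.\tag{2}$$

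We call the pair *scalable* if there is a positive vector $d$ with
$$\langle dx,s\rangle\ge0\qquad\text{for all }(x,s)\in W.\tag{3}$$
The substitution $z=ds$ preserves the cone and complementarity. Hence it turns a scalable problem into an equivalent monotone one. In (1) the weights may depend on $(x,s)$, whereas in (3) they may not.

## 3 Clusters of the domain

For $S\subseteq\{1,\dots,m\}$, let $x_S$ be obtained from $x$ by setting the blocks outside $S$ to zero. For a subspace $E\subseteq\mathcal V$, put $E_S=\{x_S:x\in E\}$ and $I(E)=\{i:E_{\{i\}}\ne\{0\}\}$. Weights outside $I(E)$ have no effect on $E$, and we take them to be $1$ when they are not specified. For $x\in E$ let
$$\Lambda_E(x)=\{\lambda\in\mathbb R^{I(E)}:\lambda x\in E\}.$$
This space contains the all-one vector $\mathbf 1$, and it is the kernel of a matrix depending linearly on $x$. We call $x$ *generic* in $E$ if $\dim\Lambda_E(x)$ is as small as possible and $x^{(i)}\ne0$ for all $i\in I(E)$. The generic vectors form an open dense subset of $E$.

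**Definition 1** A nonzero subspace $E$ is *rigid* if $\Lambda_E(x)=\mathbb R\mathbf 1$ for generic $x\in E$. A nonempty set $S\subseteq I(L)$ is *rigid* if $L_S$ is rigid. A *cluster* of $L$ is a maximal rigid set.

Singletons of $I(L)$ are rigid. Suppose that two rigid sets $S,T$ meet, and choose $x\in L$ with $x_S$ and $x_T$ generic. If $\lambda x_{S\cup T}\in L_{S\cup T}$, then $\lambda$ is constant on $S$ and on $T$. So $S\cup T$ is rigid, and the clusters form a partition of $I(L)$.

**Example 1** Suppose that $L\ne\{0\}$ and that $x\in L$ is determined by $x^{(1)}$, as when the other blocks are slack variables. If $x,\lambda x\in L$, then $\lambda x-\lambda_1x\in L$ has zero first block and vanishes. Hence $L$ is rigid.

**Example 2** Suppose that $\langle u,x^{(i)}\rangle=\langle u',x^{(j)}\rangle$ on $L$, and that the two sides are not identically zero. Then $\{i,j\}$ is rigid. If such two-block equations connect all the factors, then $L$ is rigid.

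### 3.1 Counting the linking equations

For a partition $\Pi$ of a set $T$, let
$$\ell(\Pi)=\sum_{S\in\Pi}\dim L_S-\dim L_T.$$
This is the number of independent equations on $x_T$ beyond those that involve only one part. The next lemma identifies rigidity with a partition connectivity condition.

**Lemma 1** *(i) A nonempty set $T\subseteq I(L)$ is rigid if and only if $\ell(\Pi)\ge|\Pi|-1$ for every partition $\Pi$ of $T$.*

*(ii) If $\Pi$ consists of $j\ge2$ clusters, then $\ell(\Pi)\le j-2$.*

**Proof** Put $g(S)=\dim L_S-1$, and let $\hat g(T)$ be the minimum of $\sum_{S\in\Pi}g(S)$ over all partitions of $T$. Let $U_i$ be the space of linear functionals on $L_T$ that depend only on block $i$. Then $\dim\sum_{i\in S}U_i=\dim L_S$.

The functionals vanishing at a nonzero $x\in L_T$ form a hyperplane $H_x$. The common kernel of the spaces $U_i\cap H_x$ consists of the vectors of $L_T$ that have the form $\lambda x$. By Proposition 1, its dimension is $\dim L_T-\hat g(T)$ for generic $x$. Thus $T$ is rigid if and only if $\hat g(T)=g(T)$, which is (i).

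Now let $T$ be the union of the clusters $S_1,\dots,S_j$. In a partition attaining $\hat g(T)$ every part is rigid, since otherwise it could be subdivided with a gain. Each part therefore lies in a cluster. The clusters are rigid, so $\hat g(T)\ge\sum_lg(S_l)$. Since $T$ is not rigid, $g(T)\ge\sum_lg(S_l)+1$, which is (ii). ∎

## 4 Analysis of the $P_*(\kappa)$ property

### 4.1 Technical lemmas

The first lemma shows that the weights in (1) can be chosen compatibly with $N$.

**Lemma 2** *Let $(Q,R)$ have the $P_*(\kappa)$ property.*

*(i) For every $(x,s)\in W$ there is $\lambda\in[1,\gamma]^m$ with $\lambda x\in N^\perp$ and $\langle\lambda x,s\rangle\ge0$.*

*(ii) The spaces $L\times N$ and $N\times L$ have the $P_*(\kappa)$ property. For every $y\in N$ there is $\lambda\in[1,\gamma]^m$ with $\lambda y\in L^\perp$.*

**Proof** We have $(x,s+y)\in W$ for all $y\in N$. By (1) and Proposition 2, a single $\lambda\in[1,\gamma]^m$ satisfies $\langle\lambda x,s+y\rangle\ge0$ for all $y\in N$. Since $N$ is a subspace, (i) follows.

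By (i), the space $L\times N$ satisfies (1), and by symmetry so does $N\times L$. Both have dimension $n$. Applying (i) to $N\times L$ gives the last claim. ∎

We call a vector *local* if it lies in a single factor $\mathcal V_i$. Vectors $u_1,\dots,u_j$ are *independent on* $E$ if the functionals $\langle u_\alpha,\cdot\rangle$ are linearly independent on $E$. Two subspaces are *similar* if the same families of local vectors are independent on them. Similar subspaces $E,E'$ have the same dimension, and $E_S,E'_S$ are again similar.

**Lemma 3** *If $(Q,R)$ has the $P_*(\kappa)$ property, then $L$ is similar to $N^\perp$, and $N$ is similar to $L^\perp$.*

**Proof** Let $u_\alpha\in\mathcal V_{i_\alpha}$ be independent on $L$, and suppose that $y=\sum c_\alpha u_\alpha\in N$. Lemma 2(ii) gives $\sum c_\alpha\lambda_{i_\alpha}u_\alpha\in L^\perp$ with $\lambda>0$. So all $c_\alpha$ vanish, and the family is independent on $N^\perp$.

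Conversely, let the family be independent on $N^\perp$. Extend it to $h=\dim N^\perp=\dim L$ local vectors independent on $N^\perp$. If $x\in L$ is orthogonal to all of them, then so is the vector $\lambda x\in N^\perp$ of Lemma 2(i), whence $x=0$. Thus the $h$ vectors are independent on $L$.

The second claim is the first one applied to $N\times L$. ∎

The following lemma is the main step. It replaces weights that depend on $x$ by fixed weights.

**Lemma 4** *Let $E$ be rigid and let $E'$ be similar to $E$. Then $E'=dE$ for a vector $d$ with nonzero entries. If $a\in E$ is generic and $\lambda a\in E'$, then $\lambda$ is proportional to $d$ on $I(E)$.*

**Proof** Let $h=\dim E$ and let $a\in E$ be generic. A vector of $E$ that is orthogonal to all local vectors in $a^\perp$ has the form $\lambda a$, so it is a multiple of $a$. Hence there are local vectors $\bar u_\alpha\in\mathcal V_{i_\alpha}$, $1\le\alpha\le h-1$, which are orthogonal to $a$ and independent on $E$. Necessarily $i_\alpha\in I(E)$.

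Fix a basis $b_1,\dots,b_h$ of $E$. For $u=(u_1,\dots,u_{h-1})$ in $\mathcal U=\prod_\alpha\mathcal V_{i_\alpha}$, define $X(u)\in E$ by
$$\langle u_h,X(u)\rangle=\det\big(\langle u_\alpha,b_\beta\rangle\big)_{\alpha,\beta=1}^h\qquad\text{for all }u_h\in\mathcal V.$$
If $u_1,\dots,u_{h-1}$ are independent on $E$, then $X(u)$ spans the line of $E$ orthogonal to them. Define $X'(u)\in E'$ in the same way.

Fix $i\in I(E)$ and consider the multilinear forms
$$F=\langle u_h,X(u)\rangle,\qquad F'=\langle u_h,X'(u)\rangle\qquad\text{on }\mathcal U\times\mathcal V_i.$$
By similarity they have the same zeros. Moreover $F\not\equiv0$, because $X(\bar u)$ is a nonzero multiple of $a$. Choose a product of open balls on which $F\ne0$. Linear forms with the same kernel are proportional, so on this product $F'/F$ is constant in each argument separately. It is therefore a constant $d_i\ne0$, and $F'=d_iF$ as polynomials. For $i\notin I(E)$ both forms vanish, and we set $d_i=1$. We have shown that
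$$dX(u)=X'(u)\in E'\qquad\text{for all }u\in\mathcal U.\tag{4}$$

Let $x\in E$ be close to $a$. Let $u_\alpha$ be the projection of $\bar u_\alpha$ onto the orthogonal complement of $x^{(i_\alpha)}$ in $\mathcal V_{i_\alpha}$. Since $a^{(i_\alpha)}\ne0$, the family $u$ is close to $\bar u$, so it is independent on $E$. Hence $x$ is a multiple of $X(u)$, and (4) gives $dx\in E'$. This holds on an open subset of $E$, so $dE\subseteq E'$. The dimensions agree, so $dE=E'$.

Finally, $\lambda a\in E'$ means that $d^{-1}\lambda\in\Lambda_E(a)=\mathbb R\mathbf 1$. ∎

The last technical lemma constructs the examples needed for the converse statements.

**Lemma 5** *If a subspace $L$ has at least three clusters and $\kappa>0$, then there is a $P_*(\kappa)$ pair with domain $L$ that is not scalable.*

**Proof** The vectors $\lambda\in\mathbb R^{I(L)}$ with $\lambda L\subseteq L$ form a subalgebra containing $\mathbf 1$. They are therefore the vectors that are constant on the parts $C_1,\dots,C_c$ of some partition, and $L=\bigoplus_jL_{C_j}$. Since there are at least three clusters, either $c\ge3$ or some $C_j$ is not rigid.

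For a linear map $H:L\to L$, consider the $n$-dimensional space
$$W_H=\{(x,Hx+y):x\in L,\ y\in L^\perp\}.$$
It has the $P_*(\kappa)$ property provided that
$$\text{each }x\in L\text{ admits }\lambda\in[1,\gamma]^m\text{ with }\lambda x\in L\text{ and }\langle\lambda x,Hx\rangle\ge0.\tag{5}$$
If $W_H$ satisfies (3), then varying $y$ gives $dL\subseteq L$. In that case $d$ is constant on each $C_j$ and $\langle dx,Hx\rangle\ge0$ on $L$.

*Case 1: $c\ge3$.* For $j=1,2,3$, choose unit vectors $a_j\in L_{C_j}$ and write $\xi_j=\langle a_j,x\rangle$. Put
$$Hx=(\xi_2-\xi_3)a_1+(\xi_3-\xi_1)a_2+(\gamma\xi_1-\xi_2)a_3.$$
If $\lambda$ has the value $t_j$ on $C_j$, then
$$\langle\lambda x,Hx\rangle=(t_1-t_2)\xi_1\xi_2+(t_2-t_3)\xi_2\xi_3+(\gamma t_3-t_1)\xi_1\xi_3.\tag{6}$$
The choices $(\gamma,1,1)$, $(\gamma,\gamma,1)$ and $(1,1,1)$ for $(t_1,t_2,t_3)$ give $\gamma-1$ times $\xi_1\xi_2$, $\xi_2\xi_3$ and $\xi_1\xi_3$, respectively. One of these products is nonnegative, so (5) holds. However, (6) is nonnegative for all $\xi$ only if its three coefficients vanish. This is impossible for positive weights, because $\gamma>1$.

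*Case 2: $E=L_{C_j}$ is not rigid.* Take a generic unit vector $a\in E$. Since $\dim\Lambda_E(a)\ge2$, there is $\nu_0\in\Lambda_E(a)$ such that $b=\nu_0a$ is a unit vector orthogonal to $a$. Let $\nu(x)$ be the orthogonal projection of $\nu_0$ onto $\Lambda_E(x)$. It is continuous near $a$, where $\dim\Lambda_E(x)$ is constant.

The skew-symmetric map $Jx=\langle a,x\rangle b-\langle b,x\rangle a$ satisfies $\langle\nu(a)a,Ja\rangle=1$. Choose $\rho\in(0,1)$ so that $\langle\nu(x)x,Jx\rangle\ge\frac12$ on
$$\Omega=\{x\in E:\|x\|=1,\ \langle a,x\rangle\ge\rho\}.$$
Let $t=(\gamma-1)/(2\|\nu_0\|)$ and $Gx=\rho^2x-\langle a,x\rangle a$, so that $\|G\|\le1$. Define $H=J+\frac t{2\gamma}G$ on $E$, and $H=0$ on the other summands of $L$.

It suffices to check (5) for unit vectors of $E$, up to sign. For $x\in\Omega$, the vector $\lambda=\frac{\gamma+1}2\mathbf 1+t\nu(x)$ lies in $\Lambda_E(x)$ and has entries in $[1,\gamma]$. Moreover,
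$$\langle\lambda x,Hx\rangle\ge\frac t2-\frac t{2\gamma}\gamma=0.$$
If $|\langle a,x\rangle|\le\rho$, then $\lambda=\mathbf 1$ works. So (5) holds. Since $\langle a,Ha\rangle<0$, the pair is not scalable. ∎

### 4.2 Domains that force monotonicity

**Theorem 1** *Let $(Q,R)$ have the $P_*(\kappa)$ property, and let $S_1,\dots,S_p$ be the clusters of its domain. There is $\bar d\in[1,\gamma]^m$ such that, with*
$$f_j(x,s)=\sum_{i\in S_j}\bar d_i\langle x^{(i)},s^{(i)}\rangle,\qquad \gamma_j=\frac{\gamma}{\max_{i\in S_j}\bar d_i},$$
*we have*
$$\max_{1\le t_j\le\gamma_j}\ \sum_{j=1}^pt_jf_j(x,s)\ge0\qquad\text{for all }(x,s)\in W.\tag{7}$$
*In particular, after the substitution $z=\bar ds$ the pair has the $P_*(\kappa)$ property for the coarser product in which each cluster is a single factor.*

**Proof** By Lemmas 3 and 4, for each $j$ we have $(N^\perp)_{S_j}=d^jL_{S_j}$ for a fixed vector $d^j$.

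Take $(x,s)\in W$ such that every $x_{S_j}$ is generic in $L_{S_j}$, and let $\lambda$ be given by Lemma 2(i). Then $\lambda x_{S_j}\in(N^\perp)_{S_j}$. By Lemma 4, $\lambda$ is proportional to $d^j$ on $S_j$. We may therefore normalize $d^j$ so that its least entry on $S_j$ is $1$. Let $\bar d$ agree with $d^j$ on $S_j$, and let it be $1$ outside $I(L)$. This vector does not depend on $(x,s)$.

On $S_j$ we have $\lambda=t_j\bar d$. The bounds $1\le\lambda_i\le\gamma$ give $1\le t_j\le\gamma_j$ and $\bar d\in[1,\gamma]^m$. Furthermore, $\sum_jt_jf_j(x,s)=\langle\lambda x,s\rangle\ge0$. So (7) holds on a dense subset of $W$, and by continuity on all of $W$. ∎

**Theorem 2** *Let $\kappa>0$ and let $L$ be a subspace of $\mathcal V$. Every $P_*(\kappa)$ pair with domain $L$ is scalable if and only if $L$ has at most two clusters. In that case (3) holds with some $d\in[1,1+4\kappa]^m$.*

**Proof** Necessity is Lemma 5. If $p\le1$, then (7) gives (3) with $d=\bar d$.

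Let $p=2$. Each point of the rectangle $[1,\gamma_1]\times[1,\gamma_2]$ is a nonzero nonnegative combination of $(\gamma_1,1)$ and $(1,\gamma_2)$. Hence (7) gives
$$\max\{\gamma_1f_1+f_2,\ f_1+\gamma_2f_2\}\ge0\qquad\text{on }W.$$
By Proposition 3, $t_1f_1+t_2f_2\ge0$ on $W$ for a fixed point $(t_1,t_2)$ of the rectangle. Take $d=t_j\bar d$ on $S_j$. ∎

We say that an $h$-dimensional subspace $L$ is in *general position* if $\mathcal V$ has a basis of local vectors, any $h$ of which are independent on $L$. Almost every subspace has this property.

**Corollary 1** *Let $m\ge3$ and $\kappa>0$. Let $L\ne\{0\}$ be in general position, of codimension $k$. Every $P_*(\kappa)$ pair with domain $L$ is scalable if and only if $k\ge m-1$, and in that case $L$ is rigid. For all these pairs, $k=\dim\ker R$.*

**Proof** Put $h=n-k$ and $n_S=\sum_{i\in S}\dim\mathcal V_i$. Then $\dim L_S=\min\{n_S,h\}$.

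Let $k\ge m-1$, and let $\Pi$ be a partition of $\{1,\dots,m\}$. If some part has $n_S\ge h$, then $\ell(\Pi)\ge|\Pi|-1$. Otherwise $\ell(\Pi)=k\ge|\Pi|-1$. By Lemma 1, $L$ is rigid.

Let $k\le m-2$ and $|T|\ge2$. The partition $\Pi$ of $T$ into singletons satisfies
$$\ell(\Pi)\le\max\{0,n_T-h\}\le\max\{0,k-m+|T|\}\le|T|-2.$$
So $T$ is not rigid, and there are $m$ clusters. Theorem 2 settles both cases, and the last statement is (2). ∎

Conditions (1) and (3) are unchanged if $x^{(i)}$ and $s^{(i)}$ are exchanged in some blocks. Hence a $P_*(\kappa)$ pair is scalable as soon as one of its $2^m$ exchanged forms has at most two clusters. For example, a standard Cartesian $P_*(\kappa)$ problem $s=Mx+q$ is scalable whenever $\operatorname{im}M$ is rigid.

### 4.3 Domains that force a variational form

We call the pair *variational* if $dN=L^\perp$, or equivalently $N^\perp=dL$, for some positive $d$. With $z=ds$ and $\ker A=L$, the constraint $Qx+Rs=q$ then takes the form
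$$Ax=b,\qquad z=Hx+c-A^*y\quad\text{for some }y.$$
So the problem is the KKT system of an affine variational inequality over $\{x\in\mathcal K:Ax=b\}$. This structure is forced by far fewer equations than scalability is.

For a nonempty proper subset $S$ of $\{1,\dots,m\}$, let $\sigma(S)=\ell(\{S,S^c\})$ be the number of equations linking $S$ to its complement.

**Theorem 3** *A $P_*(\kappa)$ pair is variational in each of the following cases.*

*(a) Its domain is in general position, and some factor has dimension at least two.*

*(b) We have $\sigma(S)\ge1$ for all nonempty proper $S$, and there are no four pairwise disjoint sets with $\sigma(S)=1$.*

**Proof** (a) Put $L'=N^\perp$ and $h=\dim L$. If $h\le1$ or $h\ge n-1$, the claim follows directly from Lemma 2. Let $2\le h\le n-2$. Let $g_1,\dots,g_n$ be a local basis as in the definition of general position. We may assume that $g_1,g_2\in\mathcal V_1$.

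For $Z\subseteq\{3,\dots,n\}$ with $|Z|=h-2$, let $L^Z$ and $L'^Z$ be the subspaces of $L$ and $L'$ orthogonal to all $g_j$, $j\in Z$. By Lemma 3 these are similar planes. A vector of $L^Z$ is determined by its first block, so $L^Z$ is rigid by Example 1. Lemmas 2(i) and 4 give $L'^Z=d^ZL^Z$ for a positive vector $d^Z$ with $d^Z_1=1$. For $j\notin Z$, let $\beta_j^Z$ be the entry of $d^Z$ for the block containing $g_j$.

Suppose that $|Z\cup Z'|=h-1$, and let $x$ span $L^Z\cap L^{Z'}$. Then $\langle g_j,x\rangle\ne0$ for all $j\notin Z\cup Z'$. Both $d^Zx$ and $d^{Z'}x$ lie on the line $L'^Z\cap L'^{Z'}$, and they have the same nonzero first block. Hence they are equal, and $\beta^Z_j=\beta_j^{Z'}$ for $j\notin Z\cup Z'$.

Any two sets $Z$ avoiding $j$ are connected by single exchanges through sets avoiding $j$. So $\beta_j^Z$ does not depend on $Z$. Since $h-2\le n-4$, any two indices are avoided by a common $Z$. Thus this value depends only on the block of $g_j$, and it defines a positive vector $d$ with $dx=d^Zx\in L'$ for all $x\in L^Z$. The planes $L^Z$ contain the basis of $L$ dual to $g_3,\dots,g_{h+2}$. Therefore $dL=L'$.

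(b) By Lemma 2(ii), we may replace $W$ by $L\times N$. We use induction on $m$. For $m=1$, Lemma 2 and (2) give $N=L^\perp$. Let $m\ge2$. By Lemma 3,
$$\dim N_{\{i\}}=\dim(L^\perp)_{\{i\}}=\dim\mathcal V_i-\dim(L\cap\mathcal V_i).$$
Also $\sigma(\{i\})=\dim L_{\{i\}}-\dim(L\cap\mathcal V_i)$. Hence
$$\sigma(\{i\})=\dim L_{\{i\}}+\dim N_{\{i\}}-\dim\mathcal V_i.$$
It follows that $I(L)=I(N)=\{1,\dots,m\}$ and that
$$\Big(\sum_i\dim L_{\{i\}}-\dim L\Big)+\Big(\sum_i\dim N_{\{i\}}-\dim N\Big)=\sum_i\sigma(\{i\})\ge2m-3.$$
If all clusters of $L$ and of $N$ were singletons, Lemma 1(ii) would bound the left-hand side by $2m-4$. So one of the two spaces has a larger cluster.

Apply Theorem 1 to $L\times N$ or to $N\times L$, accordingly. We obtain a positive $\bar d$ such that $L\times\bar dN$ has the $P_*(\kappa)$ property for a product with fewer factors. Assumption (b) concerns only $L$ and survives the merging of factors. The induction hypothesis completes the proof. ∎

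**Example 3** Over the orthant $\mathbb R^4_+$, let
$$L=\{(\xi,\eta,\xi+\eta,\xi+2\eta)\},\qquad N^\perp=\{(\xi,\eta,\xi+\eta,\xi+3\eta)\}.$$
The coordinate hyperplanes cut both planes into eight sectors with the same sign patterns. Map each sector of $L$ linearly onto the corresponding sector of $N^\perp$, matching the edges. This multiplies the coordinates by positive factors bounded away from $0$ and $\infty$. So $L\times N$ has the $P_*(\kappa)$ property for some $\kappa$. The cross-ratios of the four dividing lines differ in the two planes, so $N^\perp\ne dL$ for every $d$. Thus (a) needs a factor other than a half-line, and four sets cannot be allowed in (b).

## 5 Interior-point algorithm for rigid domains

### 5.1 Computing the scaling and the handicap

**Theorem 4** *Let $(Q,R)$ be any pair with rigid domain $L$. Consider the linear system*
$$\langle dx,y\rangle=0\qquad\text{for all }x\in L,\ y\in N\tag{8}$$
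*in the unknown $d\in\mathbb R^{I(L)}$. The pair has finite handicap if and only if the solutions of (8) form a line spanned by a positive vector $d$ that satisfies (3). In that case the handicap equals*
$$\frac14\left(\frac{\max_id_i}{\min_id_i}-1\right).\tag{9}$$

**Proof** Let the pair have the $P_*(\kappa)$ property. Then (3) holds for some $d\in[1,\gamma]^m$, by Theorem 2 if $\kappa>0$ and trivially if $\kappa=0$. Replacing $s$ by $s+ty$, $t\in\mathbb R$, shows that $d$ solves (8). By (2), $dL=N^\perp$. Any other solution $d'$ satisfies $d^{-1}d'L\subseteq L$, so it is a multiple of $d$ by rigidity. Moreover, (9) is at most $\kappa$.

Conversely, if a positive $d$ satisfies (3), then $\lambda=d/\min_id_i$ verifies (1) with $\kappa$ equal to (9). ∎

Suppose that $Q$, $R$ and the inner product have rational matrices in a local basis. Rigidity can then be tested in polynomial time, by Lemma 1 and Proposition 1. Theorem 4 requires only Gaussian elimination and a semidefiniteness test for one rational matrix. For rigid domains, the handicap is therefore computable in polynomial time. When it is finite, it is a rational number of polynomial bit size.

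### 5.2 The algorithm

Let the pair have the $P_*(\kappa)$ property and a rigid domain. Let $d\in[1,\gamma]^m$ be the vector of Theorem 4, normalized to have least entry $1$. A point close to the original central path may be far from the central path of the scaled problem, so we first recenter. The tools are standard: Darvay's square root direction [3], in the Nesterov-Todd (NT) form of Wang and Bai [20], and the target sequences of Jansen et al. [9].

For $x,z\in\operatorname{int}\mathcal K$, let $w$ be the NT-scaling point and put $v=v(x,z)=P(w)^{-1/2}x=P(w)^{1/2}z$. For a positive target $\omega\in\mathbb R^m$, let
$$\delta(x,z;\omega)=\frac{\|\omega e-v\|_F}{\omega_{\min}}.$$
A full NT step solves
$$QP(w)^{1/2}u_x+R\big(d^{-1}P(w)^{-1/2}u_z\big)=0,\qquad u_x+u_z=2(\omega e-v),\tag{10}$$
and moves to $x^+=P(w)^{1/2}(v+u_x)$ and $z^+=P(w)^{-1/2}(v+u_z)$. It preserves the equation $Qx+R(d^{-1}z)=q$.

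> **Algorithm 5.1: IPA for a Cartesian SCHLCP with rigid domain**
>
> *The input consists of $\mu^0>0$, an accuracy $0<\epsilon\le r\mu^0$, and a strictly feasible $(x^0,s^0)$ with*
> $$\big\|e-v(x^0,s^0)/\sqrt{\mu^0}\big\|_F\le\frac1{2\sqrt\gamma}.\tag{11}$$
>
> 1. Compute $d$ from (8). Set $x:=x^0$, $z:=ds^0$, $\omega_i:=\sqrt{d_i\mu^0}$ and $\theta:=1/(6\sqrt r)$.
> 2. **While** $\langle x,z\rangle>\epsilon$:
>    - take a full NT step, $(x,z):=(x^+,z^+)$;
>    - **if** $\omega_{\min}<\omega_{\max}$, raise every entry of $\omega$ below $\min\{(1+\theta)\omega_{\min},\omega_{\max}\}$ to this value;
>    - **else** set $\omega:=(1-\theta)\omega$.
> 3. Return $(x,s):=(x,d^{-1}z)$.

The starting points of [4] satisfy (11). Indeed, their proximity is at most $\tau\le1/(6+8\kappa)$. By inequality (27) of [4], the left-hand side of (11) is then at most $2\tau\le1/(\gamma+2)\le1/(2\sqrt\gamma)$.

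### 5.3 Complexity bound

**Lemma 6** *System (10) has a unique solution. If $\delta=\delta(x,z;\omega)<1$, then $x^+,z^+\in\operatorname{int}\mathcal K$ and*
$$\delta(x^+,z^+;\omega)\le\delta^2,\qquad\langle x^+,z^+\rangle\le r\omega_{\max}^2.$$

**Proof** By (3), the first equation of (10) implies $\langle u_x,u_z\rangle\ge0$. So the homogeneous system has only the zero solution, and the square system (10) is uniquely solvable.

Put $y=(u_x-u_z)/2$. Then $\|y\|_F\le\|\omega e-v\|_F=\delta\omega_{\min}$, and
$$v+u_x=\omega e+y,\qquad v+u_z=\omega e-y.$$
Both vectors lie in $\operatorname{int}\mathcal K$, and their inner product is at most $r\omega_{\max}^2$. In each block they share a Jordan frame with $y$. By Proposition 4, block $i$ of $v^+=v(x^+,z^+)$ has the eigenvalues $\sqrt{\omega_i^2-\eta^2}$, where $\eta$ runs through the eigenvalues of $y^{(i)}$. Since $0\le\omega_i-\sqrt{\omega_i^2-\eta^2}\le\eta^2/\omega_i$, we get
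$$\|\omega e-v^+\|_F\le\|y\|_F^2/\omega_{\min}\le\delta^2\omega_{\min}.\qquad∎$$

**Theorem 5** *Let $(Q,R)$ be a $P_*(\kappa)$ pair with rigid domain. From a strictly feasible point satisfying (11), and for $0<\epsilon\le r\mu^0$, Algorithm 5.1 is well defined. It returns a strictly feasible pair with $\langle x,s\rangle\le\epsilon$ after at most*
$$3+\sqrt r\left(3\log\frac{r\mu^0}\epsilon+7\log(1+4\kappa)\right)$$
*iterations.*

**Proof** We show that $\delta\le\frac12$ before every NT step. Replacing $s^0$ by $ds^0$ multiplies block $i$ of $v$ by $\sqrt{d_i}$, so (11) gives this at the start. After an NT step we have $\delta\le\frac14$, by Lemma 6. Either update of the target moves $\omega e$ by at most $\theta\sqrt r\,\omega_{\min}=\omega_{\min}/6$. It also multiplies $\omega_{\min}$ by at least $1-\theta\ge\frac56$. Hence afterwards
$$\delta\le\tfrac65\left(\tfrac14+\tfrac16\right)=\tfrac12.$$

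Initially $\omega_{\max}/\omega_{\min}\le\sqrt\gamma$, and $\log(1+\theta)\ge1/(7\sqrt r)$. So the entries of $\omega$ are equal after at most $\lceil\frac72\sqrt r\log\gamma\rceil$ updates. Their common value is then at most $\sqrt{\gamma\mu^0}$.

After $j$ further updates, the next NT step gives $\langle x,z\rangle\le r\gamma\mu^0\exp(-2\theta j)$. This is at most $\epsilon$ for $j=\lceil3\sqrt r\log(r\gamma\mu^0/\epsilon)\rceil$. Adding the two counts and the last step gives the stated bound. Finally, $\langle x,s\rangle\le\langle x,z\rangle$ because all $d_i\ge1$. ∎

## 6 Concluding remarks

We determined exactly which equality constraints make every Cartesian $P_*(\kappa)$-SCHLCP a scaled monotone problem. In general position the threshold is $m-1$ equations for $m\ge3$ factors, regardless of the dimensions of the cones. For rigid domains the handicap measures only the spread of one weight vector. That vector is found from a linear system, and the factor $1+\kappa$ in the iteration bound of [4] is replaced by an additive term $O(\sqrt r\log(1+\kappa))$.

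We prove no improved iteration bound for domains with three or more clusters. They include $L=\mathbb R^n$ for $n\ge3$, and hence the general $P_*(\kappa)$-LCP. For such domains, Theorem 1 and Lemma 1 still reduce the problem to one in which any $j\ge2$ of the merged factors are linked by at most $j-2$ equations on $x$. It remains open whether the handicap can be computed efficiently just below the threshold, that is, with $m-2$ equations in general position.

## Appendix

We state the known results used above.

**Proposition 1** (Lovász [12]; see Raz and Wigderson [16] for a full proof and the algorithm) *Let $U_i$, $i\in T$, be finitely many nonzero subspaces of a finite-dimensional real vector space. For all hyperplanes $H$ outside a proper algebraic set,*
$$\dim\sum_{i\in T}(U_i\cap H)=\min_\Pi\sum_{S\in\Pi}\Big(\dim\sum_{i\in S}U_i-1\Big),$$
*where $\Pi$ ranges over the partitions of $T$. For rational data, the minimum is computable in deterministic polynomial time.*

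**Proposition 2** (special case of Corollary 37.3.2 in [17]) *Let $B$ be a nonempty compact convex set, let $N$ be a subspace, and let $f$ be affine in each of its two arguments. Then $\inf_{y\in N}\max_{\lambda\in B}f(\lambda,y)=\max_{\lambda\in B}\inf_{y\in N}f(\lambda,y)$.*

**Proposition 3** (Yuan [21]) *If two quadratic forms on a finite-dimensional real vector space are never both negative, then some convex combination of them is nonnegative everywhere.*

For Euclidean Jordan algebras we follow [7]. The identity is $e$, the inner product is $\langle x,z\rangle=\operatorname{tr}(x\circ z)$, its norm is $\|\cdot\|_F$, and $P$ is the quadratic representation. For $a\in\operatorname{int}\mathcal K$, the map $P(a)$ is a positive definite automorphism of $\mathcal K$, and $P(a)^{1/2}=P(a^{1/2})$. The NT-scaling point [15] of $x,z\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)z=x$.

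**Proposition 4** (Proposition 21 in [19]) *For $x,z,a\in\operatorname{int}\mathcal K$, the eigenvalues of $P(x^{1/2})z$ are unchanged when $(x,z)$ is replaced by $(P(a)x,P(a)^{-1}z)$. In particular, they are the eigenvalues of $v(x,z)^2$.*

## References

1. Anitescu, M., Lesaja, G., Potra, F.A.: Equivalence between different formulations of the linear complementarity problem, Optim. Methods Softw. 7, 265-290 (1997)
2. Asadi, S., Mansouri, H., Darvay, Zs., Zangiabadi, M.: On the $P_*(\kappa)$ horizontal linear complementarity problems over Cartesian product of symmetric cones, Optim. Methods Softw. 31, 233-257 (2016)
3. Darvay, Zs.: New interior-point algorithms in linear programming, Adv. Model. Optim. 5, 51-92 (2003)
4. Darvay, Zs., Rigó, P.R.: New predictor-corrector interior-point algorithm for symmetric cone horizontal linear complementarity problems, CEWP 01/2021, Corvinus University of Budapest (2021)
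5. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129, 383-402 (2011)
6. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026)
7. Faraut, J., Korányi, A.: Analysis on Symmetric Cones, Oxford University Press, New York (1994)
8. Hartley, R., Schaffalitzky, F.: Reconstruction from projections using Grassmann tensors, Int. J. Comput. Vis. 83, 274-293 (2009)
9. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming, Ann. Oper. Res. 62, 197-231 (1996)
10. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer (1991)
11. Li, B.: Images of rational maps of projective spaces, Int. Math. Res. Not. 2018, 4190-4228 (2018)
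12. Lovász, L.: Flats in matroids and geometric graphs, in: Combinatorial Surveys, Academic Press, London, 45-86 (1977)
13. Luo, Z., Xiu, N.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52, 1769-1784 (2009)
14. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026)
15. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming, Math. Oper. Res. 22, 1-42 (1997)
16. Raz, O.E., Wigderson, A.: Subspace arrangements, graph rigidity and derandomization through submodular optimization, arXiv:1901.09423 (2019)
17. Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton (1970)
18. Ruiz, A.: Realization spaces of uniform phased matroids, arXiv:1807.07552 (2018)
19. Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones, Math. Program. 96, 409-438 (2003)
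20. Wang, G.Q., Bai, Y.Q.: A new full Nesterov-Todd step primal-dual path-following interior-point algorithm for symmetric optimization, J. Optim. Theory Appl. 154, 966-985 (2012)
21. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization, Math. Program. 47, 53-63 (1990)
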